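# The Delay Cost of Full-Duplex in Collocated Half- and Full-Duplex Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full-duplex (FD) user saves airtime only when an uplink packet and a downlink packet wait together, so throughput gains must be paid for in delay. We determine this cost in the collocated single-channel network of half-duplex (HD) and FD users studied by Chen, Diakonikolas, Ghaderi, and Zussman, assuming perfect self-interference cancellation and independent Bernoulli arrivals. For $N$ users and any rates at load $1-\epsilon$, an explicit formula gives the minimum mean backlog up to an additive $O(\sqrt N/\epsilon)$. If no link has rate above $1/2$, a second formula gives one plus the minimum up to an absolute constant factor. Both bounds are attained by a hybrid algorithm that knows the rates and uses four contention mini-slots per slot. When all FD links have the same rate, we also give a simple policy that is *exactly optimal* at every network size and load. With equal rates on all links and a fixed positive fraction of FD users, the minimum delay is $O(1)$ below the HD capacity, $\Theta(\sqrt N)$ at it, and $\Theta(N)$ above it. In heavy traffic, Maximum Weight Scheduling and Greedy Maximal Scheduling can exceed the minimum by a factor linear in $N$.

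## I. Introduction

Full-duplex (FD) radios send and receive on one channel at the same time [2]. They are expected to share networks with half-duplex (HD) devices for a long time. Chen, Diakonikolas, Ghaderi, and Zussman [1] modeled this situation by an FD access point (AP) that serves the uplinks (ULs) and downlinks (DLs) of $N$ users, some of which are FD. They settled the throughput question for this network and studied delay through lower bounds and simulations. Their work leaves open how small the delay can be and which scheduler achieves it.

Three tools bear on this question.

**Clique lower bounds** [3], [1] treat mutually conflicting links as one queue. At load $1-\epsilon$, the resulting bound on the total backlog is at most $1/\epsilon$, whatever the value of $N$.

**Maximum Weight Scheduling (MWS)** [4] and **Greedy Maximal Scheduling (GMS)** [5] are centralized and throughput-optimal in this network. They are the delay benchmarks in [1].

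**Queue-based random access**, such as Q-CSMA [6] and the Hybrid-GMS algorithm of [1], is throughput-optimal with little control overhead, but has longer queues in the simulations of [1].

We show that neither the clique bound nor the centralized benchmarks give the right answer. An FD transmission needs two packets of the *same user*. Each user must therefore keep a stock of unpaired packets, and these stocks cannot be shared.

Our results assume independent Bernoulli arrivals, as in the simulations of [1].

1. **The minimum backlog.** For every arrival rate vector inside the capacity region, we determine the minimum backlog up to an additive $O(\sqrt N/\epsilon)$. If all link rates are at most $1/2$, we also determine one plus the minimum up to an absolute constant factor (Theorem 1).
2. **A hybrid algorithm.** These bounds are attained by an algorithm in which users only report their own arrivals, over a constant number of mini-slots. The AP needs the arrival rates.
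3. **An exactly optimal policy.** Suppose all FD links have the same rate. Then serving pairs first, HD packets second, and the longest queue last stochastically minimizes the backlog at all times (Theorem 2). This policy is centralized and needs no rates.

For example, let all $N$ users be FD, and spread $\nu$ packets per slot evenly over the links. HD operation supports $\nu<1$ and FD operation supports $\nu<2$. For fixed $\nu$ and large $N$, the minimum backlog is as follows.

| Offered traffic | Minimum mean backlog |
|---|---|
| $\nu<1$ | $O(1)$ |
| $\nu=1$ | $\Theta(\sqrt N)$ |
| $1<\nu<2$ | $N\max_{j\in\mathbb Z_+}\{j-j^2(2/\nu-1)\}+O(\sqrt N)$ |

By Little's law, the mean delay is the backlog divided by $\nu$. In this network, *any fixed throughput gain over HD forces a delay linear in the number of users, under every scheduler*.

Section II discusses related work, and Section III gives the model. Section IV presents the algorithms and main results, which are proved in Sections V and VI. Section VII derives consequences for FD deployment and for MWS and GMS. Section VIII concludes.

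## II. Related Work

Scheduling in FD networks has been studied in [1], [7] and, recently, for backhaul networks in [8]. We know of no earlier result that determines the minimum delay of an HD-FD network as a function of its size.

The classical heavy-traffic optimality of MWS requires a single bottleneck, a condition called complete resource pooling [9]. It fails here: with $k$ FD users whose UL and DL rates are equal, $2^k$ facets of the capacity region become tight together. Without this condition, the heavy-traffic backlog of MWS can sometimes be computed [10], [11], and the policy of [12] has a bound proportional to the number of facets. For input-queued switches these methods come within a factor of two of a lower bound, but they do not identify the optimum. Recent work on generalized and input-queued switches includes [13], [14].

The closest exact result is that of Lu et al. [15] for the symmetric $2\times2$ switch. That switch is our network with two FD users and no HD users, so Theorem 2 extends their result to any number of users of both kinds. Its proof follows the tradition of majorization couplings [16].

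We borrow several other ideas. Holding unpaired packets up to a threshold is optimal for a single network-coding relay [17], which is essentially our one-user subproblem. Replacing a shared channel by an average budget is Whittle's relaxation [18]. Neely [19] found a backlog linear in $N$ for multi-rate channels, where partly filled transmissions play the role of our unpaired packets. We also use tree splitting [20] and the forward-backward martingale decomposition of Lyons and Zheng [21].

## III. Model and Preliminaries

### A. Network Model

The network is that of [1]. There is one channel, one FD AP, a set $\mathcal N_F$ of $N_F$ FD users, and $N_H=N-N_F$ HD users. Every user has a UL and a DL. In one slot, a schedule activates at most one link, or else both links of one FD user. Self-interference cancellation is perfect, so each active link can send one packet.

### B. Traffic Model, Schedule, and Queues

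The arrivals $A_l(t)$ are Bernoulli with rates $\lambda_l\in(0,1)$, independent over links and slots. With schedule $X(t)$,
$$Q(t)=[Q(t-1)+A(t)-X(t)]^+,\qquad Q(0)=0 .$$
We view a slot as an *arrival step* followed by a *service step*. A *policy* chooses $X(t)$, possibly at random, from the history up to and including $A(t)$. It may know all rates and all queues. Its backlog is
$$B=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|Q(t)|,$$
where $|Q|$ is the total number of packets. Let $B^\star$ be the infimum of $B$ over all policies. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### C. Capacity Region and Holding Costs

For an FD user $i$, label the link with the larger rate by $+$ and the other by $-$. In a tie, $+$ is the UL. Let $\rho_H$ be the total rate of the HD links, and put
$$\rho=\rho_H+\sum_{i\in\mathcal N_F}\lambda_i^+,\qquad \epsilon=1-\rho .$$
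The rates lie in the interior of the capacity region exactly when $\epsilon>0$ [1].

A *lone* arrival is one that is not accompanied, in the same slot, by an arrival on the user's other link. Lone arrivals on the two links have probabilities
$$a_i=\lambda_i^+(1-\lambda_i^-),\qquad b_i=\lambda_i^-(1-\lambda_i^+).$$
Put $q_i=b_i/a_i\le1$. For an integer $K\ge0$, let $J_K$ take the values $j=0,\dots,K$ with probabilities proportional to $q_i^j$, and define
$$w_{i,K}=b_i\,\mathbb P(J_K=K),\qquad m_{i,K}=\min_{z\in\{0,\dots,K\}}\mathbb E|J_K-z| .$$
If the difference of the user's two queues is confined to $K+1$ consecutive values, then $w_{i,K}$ is the rate of lost pairings and $m_{i,K}$ is the mean number of unpaired packets for the best placement of these values.

The *holding cost* of user $i$ at loss rate $w>0$ is
$$\varphi_i(w)=\inf\Big\{\sum_Kp_Km_{i,K}:\ \sum_Kp_Kw_{i,K}\le w\Big\},$$
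where $p$ ranges over finitely supported probability vectors. Set $\varphi_i(0)=\varphi_i(0+)$, which may be infinite. The function $\varphi_i$ is convex and nonincreasing, and it vanishes for $w\ge b_i$. Our two formulas are
$$\Phi(x)=\inf\Big\{\sum_{i\in\mathcal N_F}\varphi_i(w_i):\ w_i\ge0,\ \sum_iw_i\le x\Big\},\qquad
\Gamma=\inf_{0<\delta<\epsilon}\Big\{\Phi(\epsilon-\delta)+\frac1\delta\Big\}.$$
The function $\Phi$ is also convex and nonincreasing.

For a *balanced* user, meaning $\lambda_i^+=\lambda_i^-$, the holding cost has the closed form
$$\varphi_i(w)=\max_{j\in\mathbb Z_+}\Big\{j-\frac{j^2w}{a_i}\Big\}.\tag{1}$$
Indeed, with $k=K+1$ we have $w_{i,K}=a_i/k$ and $m_{i,K}=\lfloor k^2/4\rfloor/k$. Also $\lfloor k^2/4\rfloor\ge j(k-j)$, with equality for $k\in\{2j-1,2j,2j+1\}$.

## IV. Scheduling Algorithms and Main Results

### A. Hold-and-Reserve (H-RES) Algorithm

For each FD user, the AP keeps track of a *pool* of unpaired packets, all on the same link. Let $Y_i$ be the size of the pool, with the sign of that link. The parameters are two real thresholds $\kappa_i^+,\kappa_i^-\ge0$ per FD user.

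**Algorithm 1 (H-RES).**

1. *Reporting.* The users with a UL arrival in slot $u$ form batch $u$. Batches are resolved in order, using four contention mini-slots in every slot. All members of a batch send their identifiers, and the AP announces idleness, success, or collision. After a collision, the users involved flip fair coins and the two groups are resolved in turn.
2. *Holding.* Once batch $u$ is resolved, the AP knows $A(u)$ and processes it as follows.
   - Each HD packet gets a reservation.
   - Two packets that arrive together at an FD user get one joint reservation.
   - If a lone packet finds a packet of the opposite link in its user's pool, the two get one joint reservation.
   - Any other lone packet on link $\pm$ joins the pool with probability $\min\{1,(\kappa_i^\pm-|Y_i|)^+\}$. Otherwise it gets a reservation of its own.
3. *Data transmission.* In each slot, the AP announces and executes one pending reservation, if there is one. HD reservations go first.

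The pools start independently in their stationary laws, filled with dummy packets. Counting these as real packets can only overstate the backlog.

### B. Main Result: The Minimum Backlog

**Theorem 1.** *Let $\epsilon>0$.*

*(a) Every policy has $B\ge\Phi(\epsilon)$. If $B$ is finite, this bound holds for the FD queues alone.*

*(b) If every link rate is at most $1/2$, then every policy has $B\ge c\,\Gamma-1$.*

*(c) For every $0<\delta<\epsilon$, there are thresholds for which H-RES has*
$$B\le\Phi(\epsilon-\delta)+C/\delta .$$
*The backlog of its HD queues is at most $C/(1-\rho_H)$.*

*Consequently,*
$$\Phi(\epsilon)\le B^\star\le\Phi(\epsilon)+\frac{C\sqrt{N_F+1}}{\epsilon},\tag{2}$$
*and $c\,\Gamma\le B^\star+1\le C\,\Gamma$ under the condition in (b). H-RES attains both upper bounds.*

The main term in (2) can be of order $N_F/\epsilon$. Corollary 2 shows that the square root in the error term cannot be improved.

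### C. Pair-First (PF) Algorithm

**Algorithm 2 (PF, after the arrival step).**

1. If some FD user has both queues nonempty, serve that user.
2. Otherwise, if some HD queue is nonempty, serve it.
3. Otherwise, serve a longest FD queue.

**Theorem 2.** *Suppose all $2N_F$ links of the FD users have the same rate. The HD rates and the load are arbitrary. Then any policy can be coupled with PF so that, almost surely,*
$$|Q^{\rm PF}(t)|\le|Q(t)|\qquad\text{for all }t.$$
*In particular, PF attains $B^\star$.*

## V. Proof of Theorem 1 via Single-User Relaxations

We start with one FD user and drop the index $i$. Let $\mathcal P$ be the set of laws $\pi$ on $\mathbb Z$ with finite mean such that
$$b\,\pi(j+1)\le a\,\pi(j)\quad(j\ge0),\qquad a\,\pi(j)\le b\,\pi(j+1)\quad(j<0).\tag{3}$$
Define
$$m(\pi)=\sum_j|j|\pi(j),\qquad w(\pi)=b-b\,\pi(\mathbb Z_{>0})-a\,\pi(\mathbb Z_{<0}).$$
If the signed number of unpaired packets has law $\pi$, then $b-w(\pi)$ is the probability that a lone arrival occurs and finds a partner.

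**Lemma 1.**

*(a) Every $\pi\in\mathcal P$ satisfies $0\le w(\pi)\le b$ and $m(\pi)\ge\varphi(w(\pi))$.*

*(b) For $w,\eta>0$, there are finite thresholds for which the stationary pool has mean size at most $\varphi(w)+\eta$ and the user generates reservations at rate at most $\lambda^++w$.*

*(c) We have $\varphi(w)\le b/(2w)$ for $w>0$, and*
$$\varphi\big(w-\tfrac12\min\{w,b-w\}\big)\le7\varphi(w)\qquad(0\le w\le b).$$

The proof is in Appendix A.

**Part (i): The Lower Bound $\Phi(\epsilon)$.**

Fix a policy with $B<\infty$. We may assume that it activates both links of an FD user whenever it activates one, since this only shortens the queues.

Shift time by a uniform element of $\{1,\dots,T\}$ and let $T\to\infty$. The shifted processes are tight because $B<\infty$. A subsequential weak limit is a stationary process $(A(t),X(t),Q(t))_{t\in\mathbb Z}$ that obeys the queue dynamics. In this limit, $A(t)$ is independent of all variables of earlier slots, and $\mathbb E|Q(0)|\le B$ by Fatou's lemma. The same inequality holds for any subset of the queues. We work with this *stationary version*.

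Let $D_i=Q_i^+-Q_i^-$, and let $\pi_i$ be its law. The arrival step changes $D_i$ by $+1$ with probability $a_i$ and by $-1$ with probability $b_i$. The service step can only move $D_i$ toward zero. The mean net flow across each edge $\{j,j+1\}$ is zero, which gives (3). Hence $\pi_i\in\mathcal P$. Write $w_i=w(\pi_i)$.

Consider the workload
$$W=\sum_{i\in\mathcal N_F}\max\{Q_i^+,Q_i^-\}+\sum_{l\text{ HD}}Q_l .\tag{4}$$
The term of user $i$ rises by one when the user has at least one arrival, unless that arrival is lone and finds a partner. Its mean rise per slot is therefore
$$(\lambda_i^++b_i)-(b_i-w_i)=\lambda_i^++w_i .$$
The service step lowers $W$ by at most one, so stationarity gives $\sum_iw_i\le\epsilon$. By Lemma 1(a),
$$B\ge\sum_i\mathbb E|D_i|\ge\sum_i\varphi_i(w_i)\ge\Phi(\epsilon).\tag{5}$$
Only FD packets were counted, so (a) follows.

**Part (ii): The Lower Bound $c\,\Gamma-1$.**

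If $\rho<1/3$, then $\sum_ib_i\le\rho<\epsilon-1/3$, so $\Gamma\le3$ and there is nothing to prove. Assume $\rho\ge1/3$, keep the stationary version, and put
$$\Delta=\Big(\epsilon-\sum_iw_i\Big)+\sum_i\min\{w_i,b_i-w_i\}\ \in[0,\epsilon].$$
We show that a large $\Delta$ makes it cheap to free capacity, while a small $\Delta$ forces a large backlog.

First, apply Lemma 1(c) to every user. The new loss rates sum to at most $\epsilon-\Delta/2$, so (5) gives
$$\Phi(\epsilon-\Delta/2)\le7B.\tag{6}$$

Second, let $I=\{i\in\mathcal N_F:w_i\le b_i/2\}$. Let $\psi\le|Q|$ be the workload (4) with the term of each $i\in I$ replaced by $Q_i^+$. The service step lowers $\psi$ by at most one. The arrival step raises it by $Z(t)-M(t)$, where
$$Z(t)=\sum_{i\in I}A_i^+(t)+\sum_{i\in\mathcal N_F\setminus I}\max\{A_i^+(t),A_i^-(t)\}+\sum_{l\text{ HD}}A_l(t),$$
and $M(t)$ counts the lone arrivals that find a partner at FD users outside $I$. Thus
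$$\mathbb EZ=\rho+\sum_{i\notin I}b_i,\qquad \mathbb EM=\sum_{i\notin I}(b_i-w_i).$$
Since $w_i\le b_i$ and $\sum_iw_i\le\epsilon$,
$$(1-\mathbb EZ)^++\mathbb EM\le\epsilon-\sum_{i\notin I}w_i+\sum_{i\notin I}(b_i-w_i)=\Delta .$$

The $Z(t)$ are i.i.d. Each is a sum of independent Bernoulli variables with means at most $3/4$, so its variance $v$ is at least $\rho/4\ge1/12$. Let $S=\sum_{t=1}^T(Z(t)-\mathbb EZ)$ and $V=vT$. Then $\mathbb ES^4\le3V^2+V$, and Hölder's inequality gives
$$\mathbb E|S|\ge \frac{V}{\sqrt{3V+1}}\ge\frac{\sqrt V-1}{2}.$$
Because $\psi\ge0$, we have $\psi(T)\ge S^+-T(1-\mathbb EZ)^+-\sum_{t=1}^TM(t)$. Taking expectations,
$$B\ge\tfrac14(\sqrt{vT}-1)-T\Delta\qquad\text{for every }T.$$
Hence $\Delta>0$, and the choice $T=\lceil v/(64\Delta^2)\rceil$ gives $B+2\ge v/(64\Delta)$. Together with (6),
$$\Gamma\le\Phi(\epsilon-\Delta/2)+2/\Delta\le C(B+1).$$
This proves (b).

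**Part (iii): The Backlog under H-RES.**

By Lemma 1(b), we can choose thresholds so that the pools hold at most $\Phi(\epsilon-\delta)+1$ packets on average and the total reservation rate is at most $1-\delta/2$.

Index pools and reservations by the arrival slot that determines them, even if the AP learns of them later. Let $R(u)$ be the number of reservations caused by $A(u)$. Let $P(t)$ be the number caused by slots $1,\dots,t$ and not yet executed at the end of slot $t$. Then
$$|Q(t)|\le\sum_i|Y_i(t)|+2P(t).$$

The pools can evolve very slowly, so $R$ is far from independent over time. The next lemma, proved in Appendix B, gives a bound that does not depend on their sizes or mixing times.

**Lemma 2.** *For any finite thresholds and $0<\gamma\le1$, the long-run time average of*
$$\mathbb E\max_{0\le s\le t}\sum_{u=s+1}^t\big(R(u)-\mathbb ER-\gamma\big)$$
*is at most $C/\gamma$.*

It remains to account for reporting. Batch $u$ takes $\ell(u)$ mini-slots, which is one plus twice its number of collisions. Each collision corresponds to a coin prefix shared by at least two users. A given pair shares a geometric number of prefixes, with mean two. The UL rates sum to less than one, so
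$$\mathbb E\ell\le1+4\sum_{i<j}\lambda_i^{\rm u}\lambda_j^{\rm u}\le3,\qquad \mathbb E\ell^3\le C.$$
The unfinished reporting work satisfies $L(u)=[L(u-1)+\ell(u)-4]^+$. It increases stochastically to a stationary variable $L$, and the drift of $L^3$ gives $\mathbb EL^2\le C$. Batch $u$ is resolved by slot $u+L(u)$.

Let $s'\le t$ be the last slot in which no reservation was executed, or $0$ if there is none. Let $s\le s'$ be the number of batches resolved by then. We have $s'-s\le L(s+1)$, and therefore
$$P(t)=\sum_{u=s+1}^tR(u)-(t-s')\le\sum_{u=s+1}^t(R(u)-1)+L(s+1).$$
Put $\gamma=\delta/4$, so that $1\ge\mathbb ER+2\gamma$. Then $P(t)$ is at most the maximum in Lemma 2 plus
$$\max_{0\le s\le t}\{L(s+1)-\gamma(t-s)\}.$$
The mean of this last term is at most $\sum_{k\ge0}\mathbb E(L-\gamma k)^+\le C/\gamma$. This proves the bound on $B$.

HD reservations have priority, so the same argument applies to them alone, with $\gamma=(1-\rho_H)/2$. This completes (c).

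**Part (iv): Proof of (2).**

Take $w_i$ proportional to $\sqrt{b_i}$ in Lemma 1(c). Since $\sum_ib_i\le1$, we get $\Phi(x)\le N_F/(2x)$. For $\delta\le\epsilon/2$, convexity then gives
$$\Phi(\epsilon-\delta)\le\Phi(\epsilon)+\frac{2\delta}{\epsilon}\,\Phi(\epsilon/2)\le\Phi(\epsilon)+\frac{2\delta N_F}{\epsilon^2}.$$
Apply (c) with $\delta=\epsilon/(2\sqrt{N_F+1})$. The bounds in terms of $\Gamma$ follow directly from (b), (c), and $\Gamma\ge1$. ∎

## VI. Proof of Theorem 2 via Coupling

For $D\in\mathbb Z^{N_F}$ and an integer $k\ge0$, let
$$H_k(D)=\sum_i(|D_i|-k)^+ .$$
Write $D\preceq_rD'$ if $H_k(D)\le H_k(D')+r$ for all $k\ge0$. For a pattern $A\in\{0,1\}^{2N_F}$ of FD arrivals, let $\sigma(A)_i=A_i^{\rm u}-A_i^{\rm d}$.

Call $(D,D')$ *$r$-coupled* if there is a bijection $\Theta$ of the patterns that preserves the number of arrivals and satisfies
$$D+\sigma(\Theta A)\preceq_rD'+\sigma(A)\qquad\text{for every }A.$$
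All FD links have the same rate, so such a bijection preserves the law of the arrivals.

**Lemma 3.** *Let $r\ge0$ be an integer with $r\equiv\|D\|_1+\|D'\|_1\pmod2$. If $D\preceq_rD'$, then $(D,D')$ is $r$-coupled.*

The proof is in Appendix C.

For a queue vector $x$, let $D(x)$ be its vector of UL-minus-DL differences at the FD users. Let $s(x)$ be the number of FD packets plus twice the number of HD packets, and put
$$\Psi_k(x)=s(x)+H_k(D(x)).$$
With $W$ as in (4),
$$\Psi_0=2W,\qquad W(x)\le|x|\le s(x)\le\Psi_k(x).$$
Any schedule lowers $|x|$ and each $\Psi_k$ by at most two, and lowers $W$ by at most one.

Let $x$ be the state under PF and $y$ the state under the other policy. We maintain the invariant
$$|x|\le|y|,\qquad \Psi_k(x)\le\Psi_k(y)\quad\text{for all }k\ge0,\tag{7}$$
which holds initially.

*Arrival step.* Taking $k$ large in (7) shows that $r=s(y)-s(x)$ is nonnegative. Thus $D(x)\preceq_rD(y)$. The parity condition of Lemma 3 holds because $s\equiv\|D\|_1\pmod 2$.

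Give both systems the same HD arrivals. When the other policy receives the FD pattern $A$, give PF the pattern $\Theta A$. Since $\Theta$ depends only on the past, the arrivals of PF have the correct joint law. The differences $r$ and $|y|-|x|$ do not change, so (7) is preserved.

*Service step.* Let $x'$ and $y'$ be the states after service. The case $x=0$ is trivial. If PF uses rule 1, it lowers $|x|$ and every $\Psi_k(x)$ by two, which preserves (7).

Otherwise $x$ contains no pair, so $|x|=W(x)$ and
$$|x'|=W(x)-1\le W(y)-1\le W(y')\le|y'|.$$
Rule 2 lowers every $\Psi_k(x)$ by two. Rule 3 lowers $\Psi_k(x)$ by two for $k<\max_i|D_i(x)|$. Under rule 3 there are no HD packets, so for the remaining $k$,
$$\Psi_k(x')=|x'|\le|y'|\le\Psi_k(y').$$
Hence (7) holds at all times. ∎

## VII. Costs of Introducing FD-Capable Nodes

### A. Balanced Traffic

**Corollary 1.** *Let $\epsilon>0$, suppose every FD user is balanced, and put $\Sigma=\big(\sum_{i\in\mathcal N_F}\sqrt{a_i}\big)^2$. Then*
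$$\frac{\Sigma}{4\epsilon}-\frac{N_F}{4}\le B^\star\le\frac{(\sqrt\Sigma/2+C)^2}{\epsilon}.$$

*Proof.* By (1), $a_i/(4w)-1/4\le\varphi_i(w)\le a_i/(4w)$. Hence $\Sigma/(4x)-N_F/4\le\Phi(x)\le\Sigma/(4x)$. Apply Theorem 1(a) and (c), and optimize over $\delta$. ∎

The quantity $\Sigma$ is the effective number of FD users. When it is large, the corollary identifies the leading heavy-traffic constant of the optimum, and the clique bound of [1] is too small by a factor of order $\Sigma$.

### B. The Transition at the HD Capacity

The next result concerns the equal-rate setting simulated in [1]. By Theorem 2, it also describes the backlog of PF.

**Corollary 2.** *Fix $\alpha\in(0,1]$ and $0<\nu<2/(2-\alpha)$. Let $N_F=\alpha N$, and give every link the rate $\nu/(2N)$. As $N\to\infty$:*

- *if $\nu<1$, then $B^\star\le C/(1-\nu)$;*
- *if $\nu=1$, then $B^\star=\Theta(\sqrt N)$;*
- *if $\nu>1$, then with $y=1-\frac{2(\nu-1)}{\alpha\nu}\in(0,1)$,*
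$$B^\star=N_F\max_{j\in\mathbb Z_+}\{j-j^2y\}+O(\sqrt N).$$

*The implied constants may depend on $\alpha$ and $\nu$.*

*Proof.* Here $\epsilon=1-\nu+\alpha\nu/2$ and $N_Fa=\frac{\alpha\nu}{2}\big(1-\frac{\nu}{2N}\big)$. By convexity, $\Phi(x)=N_F\varphi(x/N_F)$.

If $\nu<1$, take $\delta=1-\nu$ in Theorem 1(c), so that $\Phi(\epsilon-\delta)=0$. If $\nu>1$, use (1), (2), and $\epsilon/(N_Fa)=y+O(1/N)$.

If $\nu=1$, then $\Phi(\epsilon)=0$, and (2) gives the upper bound. The term $j=1$ in (1) gives $\Phi(\epsilon-\delta)\ge2N\delta-1$. Thus $\Gamma\ge2\sqrt{2N}-1$, and Theorem 1(b) gives the lower bound. ∎

**Remark 1 (Fairness).** In the simulations of [1] with equal rates, FD users have shorter queues than HD users. Near-optimal scheduling of a large network with $\nu>1$ reverses this. By Theorem 1(a), the FD queues must hold order $N$ packets. By Theorem 1(c), the HD queues can at the same time hold only $O(1)$ packets in total.

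### C. Comparison with MWS and GMS

As in [1], both algorithms activate the two links of an FD user together. MWS uses the weights $Q(t-1)$, and GMS may use the queues before or after the arrival step.

**Proposition 1.**

*(a) Let all $N\ge2$ users be FD, with rate $(1-\epsilon)/N$ on each link. Then $B^{\rm MWS}/B^\star\to2$ when first $\epsilon\to0$ and then $N\to\infty$. The inner limit may be taken as either a limit inferior or a limit superior.*

*(b) Let there be one FD user, with rate $\rho/2$ on each link, and $N_H\ge1$ HD users, with rate $\rho/(4N_H)$ on each link. Then both MWS and GMS satisfy*
$$\liminf_{\epsilon\to0}B/B^\star\ge cN_H .$$

The proof is in Appendix D. In an all-HD network, both algorithms are work-conserving up to the slot in which a packet arrives. Part (b) shows that a single FD user is enough to make them far from optimal.

## VIII. Conclusion

For Bernoulli traffic in the collocated HD-FD network, we determined the minimum backlog up to the errors in Theorem 1 and gave a hybrid algorithm that attains these bounds. We also found an exactly optimal policy when the FD links have equal rates. The results show that FD throughput gains carry a delay cost that grows with the number of users sharing the traffic, and that this cost can be confined to the FD users.

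Several questions remain open. We do not know an exactly optimal policy for unequal FD rates. H-RES needs the arrival rates, and its constants have not been optimized. Bursty arrivals, imperfect cancellation, and pairing the UL of one user with the DL of another all lie outside our model.

## Appendix A: Proof of Lemma 1

A *window law* is the law of $z-J_K$ for some $z\in\{0,\dots,K\}$. It is proportional to $q^{-j}$ on an interval containing zero, and it belongs to $\mathcal P$. For any $\pi\in\mathcal P$,
$$w(\pi)=\sum_{j\le0}\big(b\,\pi(j)-a\,\pi(j-1)\big).\tag{8}$$
For a window law, this sum equals $w_K$. Also $m(\pi)\ge m_K$, with equality for the best $z$.

**(a)** By (3) and (8), $w(\pi)\ge0$. The bound $w(\pi)\le b$ is immediate from the definition.

Condition (3) says that $\pi(j)q^j$ is unimodal with its maximum at zero. If $\pi$ has finite support, the level sets of this function express $\pi$ as a finite mixture of window laws. Both $m$ and $w$ are linear, so $m(\pi)\ge\varphi(w(\pi))$. For general $\pi$, condition on $[-k,k]$, let $k\to\infty$, and use the continuity of $\varphi$.

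**(b)** Choose a finite mixture $\pi$ of window laws with $w(\pi)\le w$ and $m(\pi)\le\varphi(w)+\eta$. By (3), $\pi(j)\le\pi(0)q^{-j}$ for all $j$.

On each side of zero, move the mass inward until these bounds are attained, except possibly at the outermost occupied point. This leaves $w(\pi)$ unchanged and does not increase $m(\pi)$. By detailed balance, the new law is stationary for the pool under suitable finite thresholds. The fractional part of each threshold accounts for the outermost point.

A slot with at least one arrival generates a reservation unless the pool grows. In stationarity, the pool grows as often as it shrinks, which happens with probability $b-w(\pi)$. The reservation rate is therefore $(\lambda^++b)-(b-w(\pi))\le\lambda^++w$.

**(c)** We have $w_K\le b/(K+1)$ and $m_K\le K/2$. Taking $K=\lceil b/w\rceil-1$ proves the first bound.

For the second, we claim that for $K\ge1$,
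$$w_{2K+1}\le w_K/2,\qquad m_{2K+1}\le5.5\,m_K,\qquad m_1\le m_K .$$
The first inequality follows from $w_K=b/\sum_{j=0}^Kq^{-j}$. The third follows from $m_K\ge1-\mathbb P(J_K=0)\ge q/(1+q)=m_1$.

For the second, $J_{2K+1}$ has the law of $J_K+(K+1)\beta$, where $\beta$ is an independent Bernoulli variable with mean at most $q^K$. Hence $m_{2K+1}\le m_K+(K+1)q^K$. Every value of $J_K$ has probability at least $q^K/(K+1)$, so
$$m_K\ge\frac{q^K}{K+1}\Big\lfloor\frac{(K+1)^2}{4}\Big\rfloor\ge\frac29(K+1)q^K .$$
This proves the claim.

Now take a mixture $p$ with loss rate $w'\le w$ and cost $m$. Replace each $K\ge1$ by $2K+1$. Then move mass $\min\{p_0,1-p_0\}$ from $K=0$ to $K=1$. The new cost is at most $6.5\,m$. Since $w_0=b$, $w_1\le b/2$, and $w'\ge p_0b$, the loss rate falls by at least
$$\tfrac12(w'-p_0b)+\tfrac b2\min\{p_0,1-p_0\}\ge\tfrac12\min\{w',b-w'\}.$$
The map $w\mapsto w-\frac12\min\{w,b-w\}$ is increasing, so the result follows for $w>0$. The case $w=0$ is trivial. ∎

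## Appendix B: Proof of Lemma 2

Fix an FD user. Its pool $Y$ is a finite, irreducible, aperiodic birth-death chain, so it is reversible. Let $\mathcal T$ be its transition operator, and let $R_i(u)\in\{0,1\}$ be its reservation count in slot $u$. Define
$$f(y)=\sum_{u\ge1}\big(\mathbb E_yR_i(u)-\mathbb ER_i\big).$$

We first show that $|f(y+1)-f(y)|\le2$. Run two pools from $y$ and $y+1$, with the same arrivals and the same uniform variables for admission. Admission probabilities decrease with the pool size, so the two pools stay adjacent until they merge.

Their reservation counts can differ in a slot only at the merger, or when they move between the positions $(-1,0)$ and $(0,1)$. Successive moves of the latter kind contribute alternating signs. The cumulative counts therefore never differ by more than two, which proves the bound.

Write $Y_u=Y(u)$ and $g=\mathcal Tf-f$, and set
$$\begin{aligned}
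\eta_i(u)&=R_i(u)-\mathbb ER_i+f(Y_u)-f(Y_{u-1}),\\
\xi_i(u)&=f(Y_u)-\mathcal Tf(Y_{u-1}),\\
\xi_i^*(u)&=f(Y_{u-1})-\mathcal Tf(Y_u).
\end{aligned}$$
By the definition of $f$, the variables $\eta_i$ and $\xi_i$ are forward martingale differences. By reversibility, $\xi_i^*$ is a martingale difference in reversed time. Direct substitution gives
$$R_i(u)-\mathbb ER_i=\eta_i(u)-\tfrac12\xi_i(u)+\tfrac12\xi_i^*(u)+\tfrac12\big(g(Y_u)-g(Y_{u-1})\big).$$

The three martingale differences are bounded by an absolute constant. Their conditional variances are at most $C\lambda_i^+$, because $R_i(u)=0$ and $Y_u=Y_{u-1}$ in a slot without arrivals. Similarly, $|g|\le4\lambda_i^+$.

Sum over the users, which are independent, and include the centered HD arrivals in the forward part. Since $\rho<1$, we obtain
$$\sum_{u=s+1}^t(R(u)-\mathbb ER)\le\sum_{u=s+1}^t\eta(u)+\sum_{u=s+1}^t\xi^*(u)+C .$$
Here $\eta$ is a forward martingale difference with $\mathbb E\eta^2\le C$. In reversed time, $\xi^*$ is a sum of conditionally independent, centered, bounded terms with total variance at most $C$. We assign the drift $\gamma/2$ to each of the two sums.

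*Forward part.* The maximum $Z(t)=\max_{s\le t}\sum_{u=s+1}^t(\eta(u)-\gamma/2)$ satisfies $Z(t)=[Z(t-1)+\eta(t)-\gamma/2]^+$. Hence
$$\mathbb EZ(t)^2\le\mathbb EZ(t-1)^2-\gamma\,\mathbb EZ(t-1)+C,$$
and the time average of $\mathbb EZ(t)$ is at most $C/\gamma$.

*Backward part.* For $0\le\theta\le1$, the conditional expectation of $e^{\theta\xi^*(u)}$ given the pools at times $u,u+1,\dots$ is at most $e^{C\theta^2}$. Take $\theta=c\gamma$ with $c$ small. Then
$$\exp\Big(\theta\sum_{u=t-k+1}^t\big(\xi^*(u)-\gamma/2\big)\Big)$$
is a supermartingale in $k$. The maximum of the sum thus exceeds $x$ with probability at most $e^{-\theta x}$, so its mean is at most $C/\gamma$. ∎

## Appendix C: Proof of Lemma 3

Couplings compose: if $(D,D'')$ is $r_1$-coupled and $(D'',D')$ is $r_2$-coupled, then $(D,D')$ is $(r_1+r_2)$-coupled. We use four elementary cases.

1. *$D$ is a signed permutation of $D'$.* Relabeling users and links shows that the pair is $0$-coupled.
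2. *$\|D-D'\|_1=1$.* The identity map shows that the pair is $1$-coupled.
3. *$D'=D+2e_i$ with $D_i\ge0$.* Use the identity map. After the arrivals, the $i$th coordinates are $z$ and $z+2$ with $z\ge-1$, so $|z|\le|z+2|$. The pair is $0$-coupled.
4. *$D'=D+e_i-e_j$ with $D_i\ge D_j$.* If $D_i=D_j$, $A_i^{\rm u}=0$, and $A_j^{\rm u}=1$, let $\Theta$ exchange the DL arrivals of users $i$ and $j$. The two resulting vectors are then permutations of each other. On all other patterns, let $\Theta$ be the identity. The results are then $E$ and $E+e_i-e_j$ with $E_i\ge E_j-1$. Convexity of $z\mapsto(|z|-k)^+$ gives $E\preceq_0E+e_i-e_j$. The pair is $0$-coupled.

By case 1, assume $D,D'\ge0$. We argue by induction on $r$.

Suppose $r\ge1$ and $D\ne0$. Lowering a largest coordinate of $D$ by one lowers every positive $H_k(D)$ by one. The result $\tilde D$ satisfies $\tilde D\preceq_{r-1}D'$, and case 2 completes the step. If $D=0$ and $r\ge2$, replace $r$ by $r-2$. If $D=0$ and $r=1$, parity gives $D'\ne0$, so $e_1\preceq_0D'$ and case 2 applies again.

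It remains to treat $r=0$. While $\|D\|_1<\|D'\|_1$, raise a smallest coordinate of $D$ by one. This increases $H_k(D)$ only for $k\le\min_iD_i$. For those $k$, before the change,
$$H_k(D)=\|D\|_1-N_Fk<\|D'\|_1-N_Fk\le H_k(D').$$
The relation $\preceq_0$ is therefore preserved. We end with a vector $\tilde D\ge D$ that has the same sum as $D'$ and is majorized by it.

Muirhead's lemma [22, Ch. 5] states that if one integer vector is majorized by another, then it can be reached from the other by permutations and by unit transfers from a coordinate to one that is smaller by at least two. Cases 1 and 4 thus show that $(\tilde D,D')$ is $0$-coupled.

Finally, $\tilde D-D$ is nonnegative and has an even sum. So $\tilde D$ is reached from $D$ by steps $2e_i$ and $e_i+e_j$. The former is case 3. The latter is case 4 after the sign of coordinate $j$ is changed. ∎

## Appendix D: Proof of Proposition 1

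**(a)** We use the following case of [11, Theorem 1]. Let the arrivals be bounded and independent, with rates $(1-\epsilon)v$, where $v$ is on the boundary of the capacity region. Let their variances tend to $\sigma_l^2$. Then, in steady state under MWS,
$$\epsilon\,\mathbb E\langle Q,v\rangle\to\tfrac12\sum_l\Pi_{ll}\sigma_l^2,$$
where $\Pi$ is the orthogonal projection onto the span of the normals of the facets through $v$.

Here $v_l=1/N$ and $\sigma_l^2=(N-1)/N^2$. Each normal selects one link of every user. The normals span the vectors $x$ for which $x_i^{\rm u}+x_i^{\rm d}$ does not depend on $i$, a space of dimension $N+1$. Hence
$$\epsilon B^{\rm MWS}\to\frac{N^2-1}{2N}.$$
In Corollary 1, $\Sigma\to N-1$. All limit points of $\epsilon B^\star$ are therefore $N/4+O(\sqrt N)$, and the ratio tends to two.

**(b)** Corollary 1 gives $B^\star\le C/\epsilon$. It suffices to show that, for fixed $N_H$ and small $\epsilon$, each HD queue has mean at least $c/\epsilon$. We may assume $B<\infty$ and use the stationary version from Section V. Let $D$ be the queue difference of the FD user, and let $w\le\epsilon$ be its loss rate.

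The FD user transmits in a fraction $\rho/2+w$ of the slots and sends $\rho$ packets per slot. So it sends a single packet in a fraction $2w$ of the slots. Consequently,
$$|D(t)-D(0)-S_t|\le V_t,\qquad \mathbb EV_t\le2\epsilon t,\tag{9}$$
where $V_t$ counts the single-packet slots and $S_t$ is a centered random walk. For $\rho\ge1/2$, its step variance lies in $[3/8,1/2]$.

Take $T=\lfloor(160\epsilon)^{-2}\rfloor$. By the central limit theorem, $\mathbb P(|S_T|\ge\sqrt T/4)\ge0.6$ for small $\epsilon$. By Markov's inequality, $\mathbb P(V_T\ge\sqrt T/8)\le0.1$. Thus $|D(T)-D(0)|\ge\sqrt T/8$ with probability at least $1/2$. Stationarity now gives an absolute constant $c_0>0$ with
$$\mathbb P(|D(0)|\ge c_0/\epsilon)\ge1/4 .$$

Both algorithms serve an HD link $l$ only when its queue is at least as long as each FD queue. So $Q_l(t)\ge|D(t)|-2$ at the end of any slot $t$ in which $l$ is served. Put $T'=\lceil\epsilon^{-3/2}\rceil$. Considering the last service of $l$ in slots $1,\dots,T'$, if there is one, we get
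$$Q_l(T')\ge\min\Big\{\sum_{t=1}^{T'}A_l(t),\ \min_{0\le t\le T'}|D(t)|-2\Big\}.$$
The sum exceeds $c_0/\epsilon$ with probability tending to one. By (9) and Kolmogorov's inequality, $\epsilon\max_{t\le T'}|D(t)-D(0)|\to0$ in probability. Hence
$$\mathbb P\big(Q_l(T')\ge c_0/(2\epsilon)\big)\ge1/4-o(1).$$
Summing over the $2N_H$ HD links completes the proof. ∎
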